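# The Price of Room Stability and the Partial Transversal Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to compute a university timetable is to fix times first, subject to Hall's conditions in every period, and to assign rooms afterwards. This is exact if rooms may be reassigned after every period. We ask how many more rooms are needed when a lecture lasts several consecutive periods and must stay in one room. For arbitrary room eligibility, and allowing a constant number of spare rooms per room type, we determine the worst-case factor exactly for every family of admissible time blocks. For a day of $T$ periods with all blocks admissible, it is the value of Dresher's high–low guessing game on $T$ numbers, which is $23/9$ for seven periods. For lectures of at most $L$ periods, its supremum over $T$ is $j+L/2^j$, where $j=\lfloor\log_2L\rfloor$. Without spare rooms, and for any number of periods, $2\lfloor\log_2r\rfloor+1$ copies of each of $r$ rooms suffice. If eligibility depends only on capacity and $\phi\ge1$ yes/no features, the worst case is $\Theta(\phi)$ copies.

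**Keywords:** partial transversal polytope; room stability; optimal binary search trees; university course timetabling

## 1 Introduction

A timetable gives every lecture a time and a room. Lach and Lübbecke [10] showed that the two decisions can be separated. Their first stage chooses times so that the lectures of each period form a point of the *partial transversal polytope*, which is described by Hall's conditions. Their second stage finds one matching per period. Nothing is lost, because the model does not link the rooms of different periods.

Laboratories and double lectures create such links, since they cannot move halfway through. Suppose a lecture runs in periods 1 and 2 and accepts rooms $A$ and $B$. Another lecture needs $A$ in period 1, and a third needs $B$ in period 2. Hall's conditions hold, but the long lecture has nowhere to stay. We ask how large this error can become:

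*If a timetable satisfies Hall's conditions in every period, by what factor must the supply of rooms grow so that no lecture has to move?*

### 1.1 Our Contribution

Call the worst-case factor, up to a constant number of spare rooms per type, the *price of room stability*. We show that for every family of admissible blocks of consecutive periods, the price is the value of a small linear program. It is attained by timetables with one room type per period (Theorem 2).

We solve this program in the two basic cases. If all blocks are admissible, the price is the value of the game in which a hidden number is found by guesses answered with "too high" or "too low" (Theorem 4). The worst timetables are built from optimal binary search trees, and their Hall conditions turn out to be the inequalities of the dynamic program for such trees. If blocks have length at most $L=1,2,3,4,5,\dots$, the price tends to $1,2,\frac52,3,\frac{13}4,\dots$ as the day grows longer (Theorem 5).

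We then give bounds that need no spare rooms and depend on neither the number of periods nor the number of lectures. For $r$ rooms, $2\lfloor\log r\rfloor+1$ copies of each suffice (Theorem 8), while $\log r+O(1)$ copies do not (Proposition 9). For rooms described by capacity and $\phi$ features, $8\phi+14$ copies suffice, and linear growth is necessary (Corollary 11). Logarithms are to base 2.

### 1.2 Related Work

Carter and Tovey [3] showed that assigning rooms to lectures of several periods is NP-hard. Phillips et al. [13] solve practical instances by integer programming. In [11], room stability is a soft constraint of the second stage.

In scheduling language, we compare migratory and non-migratory schedules of rigid jobs under restricted assignment. The closest work is by Karakostas and Kolliopoulos [6]. Using a tree of separating time points, they bound the ratio of weighted throughputs by $1+\lceil\log n\rceil$ for $n$ jobs. For unit weights they also obtain $2\log r+6$ on $r$ machines. Our Corollary 12 gives $2\lfloor\log r\rfloor+1$ for arbitrary weights. Megow and Zondervan [12] show that, for jobs with deadlines under restricted assignment, forbidding migration can cost a factor $\Omega(\log r)$ in machines. When each lecture accepts two rooms, an $O(\log r)$ bound is essentially due to Kowalik [9]. Logarithmic losses are thus known. To our knowledge, the exact values and the general bounds on copies in terms of rooms or features are new.

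We borrow several tools. Halving arguments and nested lower bounds go back to Azar, Naor, and Rom [1], and our rounding follows [2, 7]. The guessing game is from Dresher [4], and Johnson [5] solved small cases. We use Yao's quadrangle inequality [15] for Knuth's search trees [8]. When all blocks are admissible, our constraints strengthen those of Golinsky's linear program for search trees on a path, see [14]. That program imposes (4) below only when $t$ is an end of $I$.

## 2 Stable Room Assignments

### 2.1 Timetables and the Price

Let $\mathcal T=\{1,\dots,T\}$ be the set of periods and $\mathcal S$ the set of room types, with $n_s$ rooms of type $s$. A *timetable* is a set $\mathcal C$ of lectures. Each lecture $c$ has a *block* $I(c)$, which is a nonempty interval of $\mathcal T$, and a *list* $\Gamma(c)\subseteq\mathcal S$ of eligible types. Let $\mathcal C_t$ be the set of lectures running in period $t$. We write $\Gamma(U)=\bigcup_{c\in U}\Gamma(c)$ and $n(X)=\sum_{s\in X}n_s$.

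The timetable is *Hall-feasible* if

$$|U|\le n(\Gamma(U))\qquad\forall t\in\mathcal T,\ U\subseteq\mathcal C_t. \tag{1}$$

This says that the incidence vector of every $\mathcal C_t$ lies in the partial transversal polytope. By Hall's Theorem, it holds if and only if every period has a *matching* $m_t:\mathcal C_t\to\mathcal S$, which respects the lists and uses type $s$ at most $n_s$ times.

A *stable assignment* is any map $\sigma:\mathcal C\to\mathcal S$ with $\sigma(c)\in\Gamma(c)$. The *load* of $s$ in period $t$ is $|\mathcal C_t\cap\sigma^{-1}(s)|$. The maximum load of $s$ is the number of rooms of that type which $\sigma$ *needs*. Indeed, if we hand out that many rooms in order of starting times, every lecture keeps one room for its whole block.

**Definition (Price)** Let $\mathcal I$ be a nonempty family of blocks. Its *price* $\lambda(\mathcal I)$ is the infimum of all $\lambda$ for which there is a constant $K$ with the following property. Every Hall-feasible timetable with blocks in $\mathcal I$, on any set of rooms, has a stable assignment that needs at most $\lambda n_s+K$ rooms of each type $s$.

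For a given timetable, we say that *$k$ copies suffice* if some stable assignment needs at most $kn_s$ rooms of each type $s$.

### 2.2 Diagonal Timetables

**Definition (Diagonal timetable)** A timetable is *diagonal* if $\mathcal S=\mathcal T$ and $\Gamma(c)=I(c)$ for all $c$.

We allow $n_t=0$. Deleting such a type from all lists affects none of the following statements.

**Lemma 1 (Diagonal timetables)** *A diagonal timetable is Hall-feasible if and only if*

$$|\{c: u\in I(c)\subseteq[a,b]\}|\le n([a,b])\qquad\forall\, a\le u\le b. \tag{2}$$

*Each of its stable assignments needs $|\mathcal C|$ rooms in total. If it is nonempty, Hall-feasible, and has its blocks in $\mathcal I$, then $\lambda(\mathcal I)\ge|\mathcal C|/n(\mathcal T)$.*

**Proof:** For nonempty $U\subseteq\mathcal C_u$, the set $\Gamma(U)$ is an interval containing $u$. Hence (1) and (2) are equivalent. All lectures assigned to type $t$ run in period $t$, so no two lectures can share a room. Finally, replicate every room and every lecture $N$ times. This preserves (2), so any pair $\lambda,K$ as in the definition satisfies $N|\mathcal C|\le\lambda Nn(\mathcal T)+KT$. Let $N\to\infty$. □

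## 3 The Price of a Block Family

### 3.1 A Min-Max Theorem

A natural way to assign a lecture is to pick one of its periods $u$ and keep the type that $m_u$ gives it. Let $p_{I,u}$ be the share of lectures with block $I$ that pick $u$. We minimize $\lambda$ over $p,z\ge0$ subject to

$$\sum_{u\in I}p_{I,u}\ge1\qquad\forall I\in\mathcal I, \tag{3}$$

$$p_{I,u}\le z_{t,u}\qquad\forall I\in\mathcal I,\ t,u\in I, \tag{4}$$

$$\sum_{u\in\mathcal T}z_{t,u}\le\lambda\qquad\forall t\in\mathcal T. \tag{5}$$

These shares ignore the lists. In the worst case, nevertheless, no method does better.

**Theorem 2 (Min-max theorem)** *Let $\lambda^*$ be the optimum of (3)–(5), and let $L$ be the largest length of a block in $\mathcal I$.*

*(i) Every Hall-feasible timetable with blocks in $\mathcal I$ has a stable assignment that needs at most $\lambda^*n_s+L$ rooms of each type $s$. It can be found in polynomial time.*

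*(ii) Some Hall-feasible diagonal timetable with blocks in $\mathcal I$ has $|\mathcal C|/n(\mathcal T)=\lambda^*$.*

*Consequently, $\lambda(\mathcal I)=\lambda^*$.*

**Proof:** For (i), take an optimal solution, and decrease $p$ until (3) holds with equality. Choose a matching $m_u$ in every period, and put

$$x_{c,s}=\sum_{u\in I(c):\ m_u(c)=s}p_{I(c),u}.$$

Then $\sum_sx_{c,s}=1$, and $x_{c,s}>0$ implies $s\in\Gamma(c)$. By (4) and (5),

$$\sum_{c\in\mathcal C_t}x_{c,s}=\sum_{u}\ \sum_{c\in\mathcal C_t\cap m_u^{-1}(s)}p_{I(c),u}\le\sum_un_sz_{t,u}\le\lambda^*n_s .$$

Lemma 14 in the appendix rounds $x$ while increasing each load by at most $L$.

For (ii), the dual program maximizes $\sum_If_I$ over $f,y,w\ge0$ subject to

$$\sum_tw_t=1,\qquad f_I\le\sum_{t\in I}y_{I,t,u}\quad\forall u\in I\in\mathcal I,\qquad\sum_{I\ni t,u}y_{I,t,u}\le w_t\quad\forall t,u\in\mathcal T.$$

Take a rational optimal solution with common denominator $N$. Form the diagonal timetable with $n_t=Nw_t$ and with $Nf_I$ lectures of block $I$. For $a\le u\le b$,

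$$\sum_{I:\ u\in I\subseteq[a,b]}f_I\le\sum_{t\in[a,b]}\ \sum_{I\ni t,u}y_{I,t,u}\le w([a,b]).$$

Thus (2) holds, and $|\mathcal C|/n(\mathcal T)=\sum_If_I=\lambda^*$. The last assertion follows from (i) and Lemma 1. □

Upper bounds are conveniently stated as follows. An *anchoring* chooses an *anchor* $\alpha(I)\in I$ for every $I\in\mathcal I$. Let $A_t$ be the set of anchors of the blocks that contain $t$.

**Lemma 3 (Anchorings)** *For a fixed anchoring, $\max_t|A_t|$ copies suffice for every Hall-feasible timetable with blocks in $\mathcal I$. For a random anchoring, $\lambda(\mathcal I)\le\max_t\mathbb E|A_t|$.*

**Proof:** Put $\sigma(c)=m_{\alpha(I(c))}(c)$. Each $u\in A_t$ contributes at most $n_s$ to the load of $s$ in period $t$, and no other anchor contributes. For the second claim, use $p_{I,u}=\Pr[\alpha(I)=u]$ and $z_{t,u}=\Pr[u\in A_t]$ in Theorem 2. □

### 3.2 Unrestricted Blocks and Binary Search

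In Dresher's game, a hider chooses $t\in\mathcal T$. A seeker guesses numbers and learns after each wrong guess whether it was too high or too low. The seeker pays one unit per guess, including the correct one. Let $v(T)$ be the value of this game in mixed strategies.

Apart from useless guesses, the seeker's pure strategies are the binary search trees on $\mathcal T$. The payment is the depth of $t$, where the root has depth 1. For weights $w\ge0$, let $B(a,b)$ be the minimum of $\sum_tw_t\operatorname{depth}(t)$ over all search trees on $[a,b]$, with $B=0$ on empty intervals. Then

$$B(a,b)=w([a,b])+\min_{a\le u\le b}\{B(a,u-1)+B(u+1,b)\}. \tag{6}$$

Yao's quadrangle inequality [15] for this recurrence states in particular that

$$B(a,b)+B(a+1,b-1)\ge B(a+1,b)+B(a,b-1)\qquad\forall\,a<b. \tag{7}$$

**Theorem 4 (Unrestricted blocks)** *The family of all blocks in $\{1,\dots,T\}$ has price exactly $v(T)$.*

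**Proof:** Fix a search tree and a block $I$. As long as the guesses lie outside $I$, all hidden numbers in $I$ produce the same answers. The first guess inside $I$ is therefore the same for all of them, and we take it as the anchor of $I$. Every member of $A_t$ is guessed during the search for $t$, so $|A_t|\le\operatorname{depth}(t)$. Drawing the tree from an optimal mixed strategy, Lemma 3 bounds the price by $v(T)$.

Conversely, scale a rational optimal strategy of the hider to integer weights $w$. By the minimax theorem, $B(1,T)=v(T)\,w(\mathcal T)$. Form the diagonal timetable with $n_t=w_t$ and with $f(a,b)$ lectures of block $[a,b]$, where $f(a,a)=w_a$ and

$$f(a,b)=B(a,b)-B(a+1,b)-B(a,b-1)+B(a+1,b-1)\qquad(a<b).$$

These numbers are integers, and they are nonnegative by (7).

Inclusion-exclusion and induction on $b-a$ show that exactly $B(a,b)$ lectures have their block inside $[a,b]$. Those among them that miss period $u$ lie inside $[a,u-1]$ or $[u+1,b]$. Condition (2) thus reads

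$$B(a,b)-B(a,u-1)-B(u+1,b)\le w([a,b]),$$

which holds by (6). There are $B(1,T)$ lectures, so the price is at least $v(T)$ by Lemma 1. □

The example in the introduction is the case $T=2$, with price $3/2$. For a day of seven periods we have $v(7)=23/9$, as verified in the appendix. Here Hall's conditions admit 23 lectures in nine rooms, although no two of these lectures can share a room.

### 3.3 Blocks of Bounded Length

**Theorem 5 (Bounded length)** *Let $j=\lfloor\log L\rfloor$. The family of all blocks of length at most $L$ in $\{1,\dots,T\}$ has price at most $j+L/2^j$. The price tends to this value as $T\to\infty$.*

**Proof:** Put $q=2^j$, so that $q\le L<2q$.

*Upper bound.* Choose $\xi\in\{0,\dots,q-1\}$ uniformly. The *level* of an integer $u$ is the largest $i\le j$ such that $2^i$ divides $u+\xi$. If a block contains no period of level $j$, anchor it at its period of highest level. Otherwise, let $\mu$ be its midpoint, and anchor it at the integer $u$ of level $j$ with $-q/2\le u-\mu<q/2$. No integer of level $j$ is nearer to $\mu$, so $u$ lies in the block.

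Fix $t$, and let $i<j$. If $u\in A_t$ has level $i$, then $t$ and $u$ lie in a common run of consecutive integers of level at most $i$. A maximal such run contains exactly one integer of level $i$. Since $t$ has level at most $i$ with probability $1-2^{-i-1}$, the levels below $j$ contribute at most

$$\sum_{i=0}^{j-1}(1-2^{-i-1})=j-1+\frac1q$$

to $\mathbb E|A_t|$.

If $u\in A_t$ has level $j$, then $|t-\mu|\le(L-1)/2$ gives

$$-\frac{q+L-1}2\le u-t<\frac{q+L-1}2 .$$

There are $q+L-1$ such integers $u$, and each has level $j$ with probability $1/q$. Altogether $\mathbb E|A_t|\le j+L/q$, and Lemma 3 applies.

*Lower bound.* Take a diagonal timetable with $q$ rooms of each type. Create $q$ lectures for every block of length $2^i$ with $0\le i<j$. Add $L-q$ lectures for every block of length $q$, and add $q$ lectures for every block of length $L$. Let $f(k)$ be the resulting number of lectures per block of length $k$.

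Consider a window of $d$ periods containing $u$. The number of blocks of length $k$ that lie in the window and contain $u$ is at most

$$\min\{k,\max\{0,d-k+1\}\}=|[k,2k-1]\cap[1,d]|.$$

The left side of (2) is therefore at most $\sum_{x=1}^de(x)$, where $e(x)=\sum_{k:\,k\le x<2k}f(k)$. Explicitly,

$$e(x)=\begin{cases}q&1\le x<q,\\ L-q&q\le x<L,\\ L&L\le x<2q,\\ q&2q\le x<2L,\\ 0&x\ge2L.\end{cases}$$

Compared with the constant $q$, the second range falls short by $(L-q)(2q-L)$ in total. The third range then exceeds it by the same amount. Hence $\sum_{x=1}^de(x)\le qd$ for every $d$, which proves (2).

There are at least $(T-L+1)(jq+L)$ lectures and exactly $qT$ rooms. Lemma 1 completes the proof. □

When rooms are not available in large numbers, spare rooms matter. Without them, we obtain the number of copies to within one. The upper bound is the separator argument also used in [6].

**Corollary 6 (Copies for $T$ periods)** *Let $k=\lfloor\log T\rfloor$. Then $k+1$ copies suffice for every Hall-feasible timetable with $T$ periods. Some such timetable on $T$ rooms requires at least $k$ copies, and it requires $k+1$ if $T\ge2^{k+1}-k-1$.*

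**Proof:** For the upper bound, apply Lemma 3 to the anchoring given by a balanced search tree. For the lower bound, take the last construction with $L=q=2^k$, and divide all multiplicities by $q$. This leaves one room per type and one lecture for each block whose length is a power of two. The number of lectures is $(k+1)(T+1)-2^{k+1}+1$. It always exceeds $(k-1)T$, and it exceeds $kT$ in the stated range. Apply Lemma 1. □

## 4 Bounds Independent of the Number of Periods

In this section we regard each room as its own type, so lists are sets of rooms.

### 4.1 The Number of Rooms

**Lemma 7 (Covering round)** *In any timetable one can place some of the lectures, with all loads at most 2, so that the following holds. If $c$ is not placed, then every room of $\Gamma(c)$ is occupied in every period of $I(c)$.*

**Proof:** Process the rooms in any order. For room $s$, consider the unplaced lectures that accept $s$. Place in $s$ an inclusion minimal subfamily whose blocks cover the same periods. Among three intervals with a common point, one lies in the union of the other two, so the load is at most 2. A lecture that is never placed was considered for each room of its list, so its block is covered in each of them. □

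**Theorem 8 (Copies for $r$ rooms)** *For every Hall-feasible timetable on $r$ rooms, $2\lfloor\log r\rfloor+1$ copies suffice. The assignment can be found in polynomial time.*

**Proof:** Apply a covering round. Suppose that $u$ lectures run in period $t$, and let $U$ be the set of those left unplaced. Each room of $\Gamma(U)$ holds one of the other $u-|U|$ lectures. By (1),

$$|U|\le|\Gamma(U)|\le u-|U|.$$

So the round at least halves the number of unplaced lectures in every period. These lectures again form a Hall-feasible timetable, and we repeat with two fresh copies of every room. Initially $u\le r$. After $\lfloor\log r\rfloor$ rounds, at most one unplaced lecture runs at any time, and one more copy accommodates them all. □

Corollary 6 suggests that $\log r+O(1)$ copies might suffice. With sufficiently many periods, this fails.

**Proposition 9** *For every $k\ge1$, some Hall-feasible timetable on $r=15^k$ rooms requires at least $4k+1>1.02\log r$ copies.*

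**Proof:** Given a multiset $H$ of nonnegative integers, take one room for each entry, and call that entry its *height*. Let $g(H)$ be the largest number for which some Hall-feasible timetable on these rooms has the following property: under every stable assignment, height plus load reaches this number for some room and period. Adding rooms does not decrease $g$.

Write $H\to H_1\mid\dots\mid H_m$ if there is a Hall-feasible timetable on the rooms of $H$ as follows. For every stable assignment there are a period $t$, a matching of that period, and an index $i$, such that the entries of $H_i$ can be put on distinct rooms *unused by the matching*. Each entry must be at most the height of its room plus its load in period $t$. Lemma 15 in the appendix shows that then

$$g(H\cup G)\ge\min_i g(H_i\cup G)\quad\text{for every multiset }G. \tag{8}$$

We use two such relations. The first is the *merge* $\{h,h\}\to\{h+1\}$. Take one lecture that accepts both rooms, and match it to the room to which it is not assigned.

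The second is

$$\{h,h+1,h+1,h+2,h+2\}\to\{h+4\}\mid\{h+1,h+2,h+3\}\mid\{h+1,h+2,h+2,h+2\}.$$

Call the rooms $s,a,a',b,b'$, in this order. Take four lectures with blocks $[1,3]$, $[2,3]$, $[3,4]$, $[3,5]$ and lists $\{s,a\}$, $\{s,b\}$, $\{s,b'\}$, $\{s,a'\}$, respectively. Matching each to its second room shows Hall-feasibility. Up to symmetry there are three cases.

*Case I: All four lectures are assigned to $s$.* In period 3, the matching just described leaves $s$ unused. This gives the first outcome.

*Case II: $[2,3]$ is assigned to $b$.* In period 2, match it to $s$, and match $[1,3]$ to $a$. The rooms $a',b',b$ give the second outcome.

*Case III: $[1,3]$ is assigned to $a$.* In period 1, match it to $s$. The rooms $a',a,b,b'$ give the third outcome.

Now merge fifteen rooms of height $h$ into one of height $h$, three of height $h+1$, and two of height $h+2$. Apply the second relation, keeping one room of height $h+1$ aside. One merge turns the third outcome into the second. Together with the room kept aside, three merges turn the second outcome into $\{h+4\}$.

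By (8), replacing fifteen entries $h$ by one entry $h+4$ therefore never increases $g$. For $15^k$ rooms of height 0 we obtain $g\ge g(\{4k\})=4k+1$. □

### 4.2 Chains of Rooms

**Definition (Chain)** A set of rooms is a *chain* if it can be ordered so that every list meets it in an initial segment.

Interchangeable rooms form a chain, and so do rooms that differ only in capacity. At the cost of a constant factor, the number of chains can replace the number of rooms in Theorem 8.

**Theorem 10 (Copies for few chains)** *If the rooms of a Hall-feasible timetable can be partitioned into at most $2^\ell$ chains, where $\ell\ge0$ is an integer, then $8\ell+14$ copies suffice.*

**Proof:** Put $W=2^{\ell+2}$. Let $R_i$ be the union of all lists with fewer than $W^i$ rooms, so $R_i=\emptyset$ for $i\le0$. Such lists contain only rooms among the first $W^i$ of each chain. Hence $|R_i|\le W^{i+1}/4$.

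For $i\ge0$, let *class $i$* consist of the lectures with $W^i\le|\Gamma(c)|<W^{i+1}$. We treat each class separately. Its lists lie in $R_{i+1}$, so by (1) at most $W^{i+2}/4$ of its lectures run at any time. Delete $R_{i-1}$ from these lists, and put $\delta=|R_{i-1}|\le W^i/4$. Every shortened list still has at least $3W^i/4$ rooms.

Apply covering rounds with the shortened lists. Suppose a round reduces the number of unplaced lectures in some period from $u$ to $u'$. Condition (1) for the original lists gives $u'\le\delta+(u-u')$, that is,

$$u'-\delta\le(u-\delta)/2 .$$

We have $2^{2\ell+3}=W^2/2$. So after $2\ell+3$ rounds, at most $\delta+W^i/2\le3W^i/4$ unplaced lectures run at any time.

Place these in one further copy of the rooms, in order of starting times. When $c$ is placed, all earlier lectures that overlap it run in its first period. There are fewer than $3W^i/4$ of them, so its shortened list contains a free room.

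Class $i$ thus uses at most $4\ell+7$ copies of each room in $R_{i+1}\setminus R_{i-1}$, and no other rooms. The sets $R_i$ increase with $i$, so every room serves at most two classes. □

## 5 Consequences

Theorem 2 tells us how to make the first stage safe. Impose Hall's conditions with $n_s$ replaced by $\lfloor(n_s-L)/\lambda(\mathcal I)\rfloor$, omitting the types for which this is not positive. Every solution then has a stable assignment within the existing rooms. No smaller divisor gives this guarantee for all instances, whatever constant is subtracted.

As observed in [10], real lists come from room attributes. Suppose each room has a capacity and a subset of $\phi$ features. A lecture accepts exactly the rooms that are large enough and have all the features it requests.

**Corollary 11 (Features)** *With a capacity and $\phi$ features, $8\phi+14$ copies suffice for every Hall-feasible timetable. Some such timetables require at least $1+\frac12\lfloor\phi/2\rfloor$ copies. With two numerical attributes, each requested at a minimum level, $\lfloor\log r\rfloor$ copies can be required on $r$ rooms.*

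**Proof:** Rooms with equal feature sets form a chain when ordered by decreasing capacity. Theorem 10 gives the upper bound.

For the lower bound, let $k=\lfloor\phi/2\rfloor$ and $T=2^k$. Identify both periods and rooms with the binary strings of length $k$, in lexicographic order. All capacities are equal, and the $2k$ features record the value of each bit. The strings with a given prefix then form both a block and a possible list.

Build a diagonal timetable with one lecture for each such block of length 1, and $2^{i-1}$ lectures for each such block of length $2^i\ge2$. In period $t$, match the lecture of length 1 to room $t$. Match the lectures of each longer block to its half that does not contain $t$. These halves are disjoint, so the timetable is Hall-feasible. It has $(1+k/2)T$ lectures, and Lemma 1 applies.

For the last claim, use the timetable of Corollary 6. Give room $t$ the attributes $(t,T+1-t)$, and let a lecture with block $[a,b]$ request at least $(a,T+1-b)$. □

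Instead of adding rooms, one may drop lectures.

**Corollary 12 (Weighted throughput)** *Give nonnegative weights to the lectures of a Hall-feasible timetable on $r$ rooms. Then lectures carrying at least a fraction $1/(2\lfloor\log r\rfloor+1)$ of the total weight fit into the existing rooms without moving.*

**Proof:** Number the copies of each room in Theorem 8. The lectures held in copies with the same number fit into the existing rooms. Take the heaviest of these sets. □

Finally, the logarithmic bounds depend on the periods of a lecture being consecutive. Replace blocks by arbitrary sets of one or two periods, as for a course that meets twice a week and wants the same room both times. Hall-feasibility is still defined by (1).

**Proposition 13 (Two meetings a week)** *In this setting, $\lceil(T+1)n_s/2\rceil$ rooms of each type $s$ suffice for every Hall-feasible timetable with $T$ periods. For every $T$ and every common value $n$ of the $n_s$, this is best possible.*

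**Proof:** Fix matchings $m_t$. Courses with one meeting keep their matched type. Let $\tau_s\le n_s$ be the largest number of them that use type $s$ in one period. They can share $\tau_s$ rooms.

Regard a course $c$ with periods $t\ne u$ as an edge, possibly a loop, between $m_t(c)$ and $m_u(c)$. Type $s$ has degree at most $Tn_s-\tau_s$. The usual Euler tour argument orients the edges so that every indegree is at most half the degree, rounded up. Give each course its own room, of the type at the head of its edge. Type $s$ then needs at most

$$\tau_s+\lceil(Tn_s-\tau_s)/2\rceil\le\lceil(T+1)n_s/2\rceil$$

rooms.

Conversely, let $\mathcal S=\mathcal T$. Create $n$ courses for every set of one or two periods, with that set as their list. In period $t$, match the courses $\{t,u\}$ to type $u$, including the case $u=t$. As in Lemma 1, no two of the $nT(T+1)/2$ courses can share a room. Some type therefore needs at least $\lceil(T+1)n/2\rceil$ rooms. □

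## 6 Discussion

All facets of the partial transversal polytope hold in our worst-case timetables. The loss therefore cannot be reduced by further valid inequalities that concern a single period. For a first stage that respects room stability, one needs inequalities linking several periods, and the diagonal timetables of Theorem 2 are natural test instances for them.

Our results concern the worst case, and we make no claim about the loss on real data. Two gaps remain. Corollary 6 leaves a difference of one copy for many values of $T$. For $r$ rooms, the best coefficient of $\log r$ lies between $4/\log15$ and $2$, and we have not determined it.

## A Auxiliary Results

The first lemma is a standard rounding argument [2, 7], included for completeness.

**Lemma 14** *Suppose all blocks have length at most $L$, and $x\ge0$ satisfies $\sum_sx_{c,s}=1$ for all $c$. One can find in polynomial time a map $\sigma$ with $x_{c,\sigma(c)}>0$ for all $c$, whose load on $s$ in period $t$ is at most $\sum_{c\in\mathcal C_t}x_{c,s}+L$.*

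**Proof:** Call the sum $\sum_{c\in\mathcal C_t}x_{c,s}$ a *row*. Initially all rows are active. Let $F$ be the set of fractional variables, and let $b$ be the number of lectures to which they belong. Then $\sum_F(1-x_{c,s})=|F|-b$.

While $F\ne\emptyset$, first release every active row in which the sum of $1-x_{c,s}$ over its fractional variables is at most $L$. Suppose $a$ rows stay active. Each variable occurs in at most $L$ rows, so $aL<L(|F|-b)$ if $a>0$. If $a=0$, we use $b\le|F|/2$. In both cases $a+b<|F|$.

Hence some nonzero change of the variables in $F$ preserves all active rows and all lecture sums. Follow it until a further variable becomes integral, and repeat. A row keeps its value until it is released, and grows by at most $L$ afterwards. □

**Lemma 15** *If $H\to H_1\mid\dots\mid H_m$, then (8) holds.*

**Proof:** Call the timetable witnessing the relation the *outer* timetable. For each of its periods $t$, list all indices $i$ and all ways of putting the entries of $H_i$ on distinct rooms that some matching of period $t$ leaves unused. For each item of this list, take an *inner* timetable attaining $g(H_i\cup G)$ on these rooms and the rooms of $G$. Replace period $t$ by a run of periods in which these inner timetables take place one after another. The outer lectures of period $t$ continue throughout the run.

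Blocks remain intervals. In every new period, the outer and the inner lectures can be matched to disjoint sets of rooms, so the result is Hall-feasible.

Given a stable assignment, its restriction to the outer lectures selects a period, an index $i$, and a placement of $H_i$. Throughout the corresponding inner timetable, each room of the placement has height plus outer load at least its entry in $H_i$. Therefore height plus total load reaches $g(H_i\cup G)$ for some room and period. □

**Lemma 16** *$v(7)=23/9$.*

**Proof:** For $w=(2,1,1,1,1,1,2)$, recurrence (6) gives $B(1,b)=2,4,7,10,13,16,23$ for $b=1,\dots,7$. Hence $v(7)\ge23/9$. Conversely, take the search trees with depth vectors

$$(3,2,3,1,3,2,3),\quad(2,4,3,1,3,4,2),\quad(2,3,1,3,4,2,3),\quad(2,3,1,3,2,4,3)$$

with probabilities $\frac3{18},\frac1{18},\frac{13}{18},\frac1{18}$, and reflect the chosen tree with probability $\frac12$. Every period then has expected depth $23/9$. □
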